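\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Secretive Coded Caching for $r$ Files at a Time:\\ The Linear Tradeoff for Large Libraries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In secretive coded caching with $N$ files, $K$ users and cache size $M$, a user must learn nothing about its $N-1$ unrequested files taken together. Meel and Rajan obtain such a scheme from any Placement Delivery Array (PDA) by drawing fresh keys for every file. We ask what is gained if only every set of $r$ unrequested files must stay secret or, more generally, if every set of $j$ such files must keep a prescribed equivocation. For linear schemes and every such requirement, we determine the optimal memory-rate tradeoff up to a shift in memory of less than $K^2$ files, independent of $N$. As $K,N\to\infty$ with $M/N$ bounded away from zero, the optimal linear rate for $r$ files at a time is $1+\max\{\sqrt r,\sqrt N-M/(\sqrt N+\sqrt r)\}^2/M+o(1)$. For fixed $K$, $r=o(N)$ and $M/N\to m\in(0,1]$, it tends to the non-secretive Maddah-Ali--Niesen rate plus $m$. For arbitrary schemes protecting $r$ files at a time, we find the least memory for unit rate to within $K$ files, and show that the many-user formula cannot be improved by more than a factor of two.
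\end{abstract}

\section{Introduction}
In coded caching \cite{MN}, a server with $N$ files is connected to $K$ users by a shared link. In the \emph{placement phase} it fills a cache of $M$ files at each user. In the \emph{delivery phase} every user requests a file, and one broadcast of $R$ files serves all the requests. \emph{Secretive} coded caching \cite{Rav} adds the condition that a user's cache and the broadcast are independent of the whole tuple of files that the user did not request.

Under this condition, the scheme of \cite{Rav} is within a factor $16$ of optimal for $N\ge K$. Fang, Liu and Kang found the two end points of the tradeoff \cite{FLK1} and the whole tradeoff for three users \cite{FLK3}. They also obtained a factor $9/2$ when the demands must be private too \cite{FLK2}. Without secrecy, Yu, Maddah-Ali and Avestimehr \cite{YMA} proved that for large $N$ the scheme of \cite{MN} is within a factor $2$ of optimal, and is asymptotically optimal if $K\le5$ or the caches are large. These works protect either the entire tuple of unrequested files or nothing.

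\subsection{The Meel--Rajan Scheme and the Question}
A $(K,F,Z,S)$ PDA gives a non-secretive scheme with $(M,R)=(NZ/F,S/F)$ \cite{PDA}. Meel and Rajan \cite{MR} split each file $W^n$ into $F-Z$ parts, append a vector $V^n$ of $Z$ keys, and multiply by a Cauchy matrix to get $F$ shares. Running the PDA on the shares gives a secretive scheme with
\begin{equation}\label{eq:MR}
(M,R)=\Big(\frac{NZ}{F-Z}+1,\ \frac{S}{F-Z}\Big).
\end{equation}
The Cauchy matrix hides one file at a time. Joint secrecy comes from the independence of $V^1,\dots,V^N$, and this independence uses memory. So we ask:

\emph{What is the optimal tradeoff if a user must learn nothing about any $r$ of its unrequested files?}

For $r=1$ each file is hidden individually. For general $r$, an unrequested file stays hidden even if the user later obtains $r-1$ other files. Such weak or block security is familiar from network coding \cite{BN}, index coding \cite{DSC} and distributed storage \cite{KS}, where data can take the place of keys. To our knowledge it has not been studied between the users of a coded caching system.

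\subsection{Contributions}
\begin{itemize}
\item For linear schemes, all $N,K\ge2$ and any prescribed equivocation of sets of unrequested files, we determine the tradeoff up to a shift in memory of less than $K^2$ files (Theorem~\ref{thm:main}). The scheme runs several PDAs in parallel, with shares that are correlated across files. The converse allows linear coding across files and demand-dependent decoders.
\item Every PDA gives a scheme that protects $r$ files at a time at rate $(S+Z)/F$, with the non-secretive memory $NZ/F$ plus a term independent of $N$ (Corollary~\ref{cor:pda}).
\item We evaluate the optimal linear rate for large libraries, both for fixed $K$ and for many users (Corollaries~\ref{cor:fixed} and~\ref{cor:many}).
\item For $r$ files at a time, we give a lower bound that also covers nonlinear schemes (Theorem~\ref{thm:all}).
\end{itemize}
Section~\ref{sec:pre} collects the tools and Section~\ref{sec:model} gives the model. The results are stated in Section~\ref{sec:main}. Section~\ref{sec:scheme} describes the scheme, Section~\ref{sec:conv} proves the lower bounds, and Section~\ref{sec:comp} compares rates.

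\section{Background and Preliminaries}\label{sec:pre}
We write $[n]=\{1,\dots,n\}$ and $z^+=\max\{z,0\}$.

\subsection{Placement Delivery Arrays}
\begin{defn}[\cite{PDA}]
A $(K,F,Z,S)$ PDA is an $F\times K$ array $(p_{j,k})$ over $\{*\}\cup[S]$ in which each column has $Z$ stars and each integer occurs. If two distinct entries $p_{j,k}$ and $p_{j',k'}$ are the same integer, then $p_{j,k'}=p_{j',k}=*$.
\end{defn}
We allow $Z=0$, and also the array consisting of one row of stars. For $0\le t\le K-1$, the Maddah-Ali--Niesen (MN) PDA has a row for each $t$-subset $\mathcal T$ of $[K]$. Its entry in column $k$ is a star if $k\in\mathcal T$, and is the index of $\mathcal T\cup\{k\}$ otherwise. It satisfies
\[
F-Z=\tbinom{K-1}{t},\quad \tfrac{Z}{F-Z}=\tfrac{t}{K-t},\quad \tfrac{S}{F-Z}=\tfrac{K}{t+1}.
\]
Let $\varphi_K$ be the piecewise linear function through the points $(\frac t{K-t},\frac K{t+1})$, with $\varphi_K(\mu)=1$ for $\mu\ge K-1$. This is the rate curve of \cite{Rav,MR} in the variable $\mu=(M-1)/N$. For $s\in[K-1]$ put
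\[
\alpha_s=\frac{K}{(K-s)(K-s+1)},\qquad \beta_s=\frac{K}{s(s+1)} .
\]
Then
\begin{equation}\label{eq:tel}
\sum_{s=1}^{t}\alpha_s=\frac{t}{K-t},\qquad 1+\sum_{s=t+1}^{K-1}\beta_s=\frac{K}{t+1}.
\end{equation}
The slopes $-\beta_s/\alpha_s$ increase with $s$, so $\varphi_K$ is convex.

\subsection{Rado's Theorem}
We use the following form \cite{Rado,Perfect}. Let $\mathcal A_1,\dots,\mathcal A_m$ be nonempty finite sets of vectors. The largest rank obtained by choosing one vector from each set is
\[
\min_{J\subseteq[m]}\Big(m-|J|+\operatorname{rank}\bigcup_{j\in J}\mathcal A_j\Big).
\]

\subsection{Reduced Polynomial Bases}
Let $V$ be a $v$-dimensional space over a field $\F$, and let $V[x]$ be the polynomials with coefficients in $V$. Every $\F[x]$-submodule $\mathcal M\subseteq V[x]$ of finite codimension has a column-reduced basis $f_1,\dots,f_v$ \cite{Forney}, \cite[Sec.~6.3]{Kailath}. Its degrees $t_i=\deg f_i$ satisfy $\sum_i t_i=\dim_\F(V[x]/\mathcal M)$, and
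\begin{equation}\label{eq:pred}
\deg\sum_i q_if_i=\max_i(\deg q_i+t_i)\quad\text{for all }q_i\in\F[x].
\end{equation}

Fix distinct $x_1,\dots,x_K\in\F$. Given subspaces $V_1,\dots,V_K$ of $V$, we apply this to
\[
\mathcal M=\{f\in V[x]: f(x_k)\in V_k\text{ for all }k\},
\]
and call $t_1,\dots,t_v$ the \emph{degrees of the system} $(V;V_k)$. By interpolation,
\begin{equation}\label{eq:sumdeg}
\sum_i t_i=\sum_k\operatorname{codim}V_k .
\end{equation}
Since $\mathcal M$ contains $\prod_k(x-x_k)V$, which has rank $v$, \eqref{eq:pred} gives $t_i\le K$ for all $i$. If $V_k\subseteq\F^F$ is spanned by the coordinates without a star in column $k$ of a PDA, the degrees are the numbers of stars in the rows. They will play this role for an arbitrary linear placement.

\begin{lem}\label{lem:deg}
For $0\le s\le K$ define the subspaces
\begin{align*}
E_k(s)&=\{f(x_k): f\in\mathcal M,\ \deg f\le s\}\subseteq V_k,\\
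D_k(s)&=\{g(x_k): g\in V[x],\ (x-x_k)g\in\mathcal M,\ \deg g<s\}.
\end{align*}
Then
\begin{align}
\sum_k\dim\big(V_k/E_k(s)\big)&\le\sum_{i:\,t_i>s}(K-t_i),\label{eq:a}\\
\sum_k\dim\big((D_k(s)+V_k)/V_k\big)&\le\sum_{i:\,t_i\le s}t_i.\label{eq:b}
\end{align}
\end{lem}
\begin{IEEEproof}
Let $P(x)$ be the matrix whose $p$ columns are the $f_i$ with $t_i\le s$, and let $c_k=\dim\ker P(x_k)$. After a constant change of columns, $c_k$ columns vanish at $x_k$. So every $p\times p$ minor is divisible by $(x-x_k)^{c_k}$. Some such minor is nonzero, and its degree is at most $\sum_{t_i\le s}t_i$. Hence
\[
\sum_kc_k\le\sum_{t_i\le s}t_i .
\]
The space $E_k(s)$ contains the columns of $P(x_k)$, so
\[
\sum_k\dim E_k(s)\ge Kp-\sum_kc_k\ge\sum_{t_i\le s}(K-t_i).
\]
By \eqref{eq:sumdeg}, $\sum_k\dim V_k=\sum_i(K-t_i)$. This proves \eqref{eq:a}.

For $g$ as in $D_k(s)$, \eqref{eq:pred} gives $(x-x_k)g=Pq$ for a polynomial vector $q$. Then $q(x_k)\in\ker P(x_k)$. Taking formal derivatives,
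\[
g(x_k)=P'(x_k)q(x_k)+P(x_k)q'(x_k).
\]
The first term lies in $P'(x_k)\ker P(x_k)$, which has dimension at most $c_k$. The second lies in $V_k$. This proves \eqref{eq:b}.
\end{IEEEproof}

\section{System Model}\label{sec:model}
Let $N,K\ge2$. The files $W^1,\dots,W^N$ are independent and uniform on $\F^B$ for a finite field $\F$. Entropies are measured in field symbols, and $W^A=(W^n)_{n\in A}$. The server has private randomness independent of the files. From the files and this randomness, it privately fills the cache $C_k$ of user $k$ with at most $MB$ symbols. For each public demand vector $\dd\in[N]^K$, it forms a broadcast $X_\dd$ of at most $RB$ symbols such that
\begin{equation}\label{eq:corr}
H(W^{d_k}\mid C_k,X_\dd)=0\quad\text{for all }k.
\end{equation}
The scheme is \emph{linear} if the randomness is a uniform vector over $\F$, and all $C_k$ and $X_\dd$ are linear functions of the files and the randomness.

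\begin{defn}
A \emph{secrecy profile} is a function $\eps$ on $[N-1]$ with $0\le\eps(j)\le j$. A scheme \emph{meets} $\eps$ if
\begin{equation}\label{eq:sec}
H(W^A\mid C_k,X_\dd)\ge\eps(|A|)B
\end{equation}
for all $k$, $\dd$ and nonempty $A\subseteq[N]\setminus\{d_k\}$. For $r\in[N-1]$, a scheme is \emph{$r$-secretive} if it meets $\eps(j)=\min\{j,r\}$.
\end{defn}
Thus $r$-secrecy says that $I(W^A;C_k,X_\dd)=0$ for every set $A$ of at most $r$ unrequested files. The model of \cite{Rav,MR} is $r=N-1$, and ordinary caching is $\eps=0$. The profile $(j-\lambda)^+$ allows a total leakage of $\lambda$ files.

Let $R_\eps(M)$ be the infimum of the rates of linear schemes that meet $\eps$ with memory at most $M$, over all $\F$ and $B$. For $r$-secrecy we write $R_r(M)$.

\section{Main Results}\label{sec:main}
A cache of size $M$ always leaves $N-M$ files of uncertainty about the library, and we first include this in the profile. For $M\ge0$, let $e_M$ be the least nonnegative, nondecreasing, concave function on $\{0,\dots,N\}$ such that
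\begin{equation}\label{eq:env}
e_M(j)\ge\eps(j)\ \ (j\in[N-1]),\qquad e_M(N)\ge N-M .
\end{equation}
It exists because a pointwise infimum preserves all these properties. Also $e_M(j)\le j$. Put
\[
h_j=e_M(j)-e_M(j-1),\quad h_{N+1}=0,\quad \delta_i=h_i-h_{i+1}.
\]
Then $\delta_i\ge0$, $\sum_i\delta_i=h_1\le1$, and
\begin{equation}\label{eq:dec}
e_M(j)=\sum_{i=1}^N\delta_i\min\{i,j\}.
\end{equation}
Informally, a fraction $\delta_i$ of each file is protected $i$ files at a time. A similar decomposition into ramps is used for non-perfect secret sharing in \cite{FHKP}.

Call $\mu\in[0,K-1]^N$ \emph{feasible} if $\sum_i i\delta_i\mu_i\le M$, and define
\[
\Phi(M)=\min_{\mu\text{ feasible}}\ \sum_{i=1}^N\delta_i\,\varphi_K(\mu_i).
\]

\begin{thm}\label{thm:main}
Let $N,K\ge2$ and $M\ge0$, and let $\eps$ be any secrecy profile. The optimal linear rate satisfies the following.

(a) For feasible $\mu$ and $M'>M+\sum_i\delta_i(1+\mu_i)$, we have $R_\eps(M')\le\sum_i\delta_i\varphi_K(\mu_i)$. In particular,
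\[
R_\eps(M')\le\Phi(M)\quad\text{for all }M'>M+K.
\]

(b) $R_\eps(M)\ge\Phi\big(M+(K-1)^2\big)$.
\end{thm}
Part (a) is proved in Section~\ref{sec:rate} and part (b) in Section~\ref{sec:lin}. The construction behind (a) accepts arbitrary PDAs, and Example~\ref{ex:pda} derives the following from it.

\begin{cor}\label{cor:pda}
For every $(K,F,Z,S)$ PDA and $r\in[N-1]$, there is a linear $r$-secretive scheme with subpacketization $F$, over any field of size at least $\max\{N,F+Z\}$, with
\[
M=\frac{NZ}{F}+\frac{(r+1)(K-1)Z}{F}+1,\qquad R=\frac{S+Z}{F}.
\]
\end{cor}

For $r$-secrecy, $e_M$ has slope $1$ up to $r$ and slope $(1-\frac M{N-r})^+$ afterwards. Hence all weights vanish except
\begin{equation}\label{eq:two}
\delta_r=\min\Big\{1,\frac{M}{N-r}\Big\},\qquad\delta_N=1-\delta_r .
\end{equation}
Let $R_{MN}$ be the non-secretive curve of \cite{MN}, which is piecewise linear through $(\frac tK,\frac{K-t}{t+1})$, $0\le t\le K$.

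\begin{cor}\label{cor:fixed}
Fix $K$, and let $N\to\infty$ with $M/N\to m>0$ and $r/N\to\rho$. Put $\delta=1$ if $m\ge1-\rho$, and $\delta=m/(1-\rho)$ otherwise. Then $R_r(M)$ tends to the minimum of
\[
\delta\varphi_K(\mu)+(1-\delta)\varphi_K(\mu')
\]
over $\mu,\mu'\in[0,K-1]$ with $\rho\delta\mu+(1-\delta)\mu'\le m$. The limit is $R_{MN}(m)+m$ if $\rho=0$ and $m\le1$. It is $\varphi_K(m/\rho)$ if $\rho>0$ and $m\ge1-\rho$.
\end{cor}
\begin{IEEEproof}
The minimum is continuous in $(\rho,m)$ for $m>0$, since a small violation of the constraint is repaired by scaling $(\mu,\mu')$. So the limit follows from Theorem~\ref{thm:main} and \eqref{eq:two}. The cases with $\delta=1$ are immediate. If $\rho=0$ and $m<1$, then $\delta=m$ and $\mu=K-1$ costs no memory. The value is $m+(1-m)\varphi_K(\frac m{1-m})$. The second term is piecewise linear in $m$ with the same corner points as $R_{MN}$.
\end{IEEEproof}

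\begin{cor}\label{cor:many}
Fix $c>0$ and put $\Lambda=\sum_i\delta_i\sqrt i$. As $\min\{K,N\}\to\infty$, uniformly over all profiles and all $M\ge cN$,
\[
R_\eps(M)=h_1+\frac{\Lambda^2}{M}+o(1).
\]
In particular,
\begin{equation}\label{eq:sqrt}
R_r(M)=1+\frac1M\max\Big\{\sqrt r,\sqrt N-\frac{M}{\sqrt N+\sqrt r}\Big\}^2+o(1).
\end{equation}
\end{cor}
\begin{IEEEproof}
We first show that a shift of $M$ by $o(N)$ changes $h_1+\Lambda^2/M$ by $o(1)$. For $M\le M'$, minimality gives
\[
0\le e_M(j)-e_{M'}(j)\le(M'-M)j/N.
\]
Summation by parts writes $\Lambda=\sum_jh_j(\sqrt j-\sqrt{j-1})$ as a nonnegative combination of the values $e_M(j)$. The same combination of the values $j$ equals $\sqrt N$. So $\Lambda\le\sqrt N$, and both $h_1$ and $\Lambda/\sqrt N$ change by at most $(M'-M)/N$. The claim follows.

For the upper bound, let $t$ be largest with $\frac t{K-t}\le\mu$. Then $\varphi_K(\mu)\le\frac K{t+1}\le1+1/\mu$. Apply Theorem~\ref{thm:main}(a) with
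\[
\mu_i=\min\{M/(\Lambda\sqrt i),\ \sqrt N,\ K-1\},
\]
or with $\mu=0$ if $\Lambda=0$. This is the square-root allocation known from multi-level caching \cite{HKD}. It is feasible, the rate is at most $h_1+\Lambda^2/M+N^{-1/2}$, and memory $M+2+\sqrt N$ suffices.

For the lower bound, keep $L=\min\{K,\lfloor N^{1/3}\rfloor\}$ users and fix the demands of the others. Apply Theorem~\ref{thm:main}(b) to these users, so that $M'=M+(L-1)^2=M+o(N)$. For $\mu\in[0,L-1]$ and $\tilde\mu=\mu+(1+\mu)/L$,
\[
(1+1/L)\,\varphi_L(\mu)\ge1+1/\tilde\mu,
\]
because equality holds at the corners and the right side is convex. Take $\delta_i$, $h_1$ and $\Lambda$ at $M'$. Every feasible $\mu$ has $\sum_i i\delta_i\tilde\mu_i\le M'+(M'+N)/L$. By Cauchy--Schwarz,
\[
(1+1/L)R_\eps(M)\ge h_1+\frac{\Lambda^2}{M'+(M'+N)/L}.
\]
Since $L\to\infty$, the bounds meet. Finally, \eqref{eq:two} gives \eqref{eq:sqrt}.
\end{IEEEproof}

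The last result does not assume linearity. It is proved in Section~\ref{sec:all}.

\begin{thm}\label{thm:all}
Let $n,p,b$ be positive integers with $n+p\le K$ and $pb\le N-1$. Every $r$-secretive scheme satisfies
\begin{equation}\label{eq:all}
pM+\tbinom{n+1}{2}b(R-1)\ge n\max\{\min\{pb,r\},\,pb-M\}.
\end{equation}
Moreover:

(a) The infimum of the memory of $r$-secretive schemes with $R=1$ lies in $[M_1,M_1+K]$, where $M_1=(K-1)\max\{r,\frac{N-1}K\}$.

(b) Let $K,N\to\infty$ with $M/N\to m>0$ and $r/N\to\rho$. For any $r$-secretive schemes, $\liminf R$ is at least half the limit of \eqref{eq:sqrt}.
\end{thm}

\section{Proposed Scheme}\label{sec:scheme}
The scheme consists of finitely many \emph{layers}. Layer $\ell$ has a $(K,F_\ell,Z_\ell,S_\ell)$ PDA and a \emph{rank} $n_\ell\in[N]$. The rank is the number of files whose shares in that layer are independent.

\begin{prop}\label{prop:layers}
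Suppose $\sum_\ell n_\ell F_\ell\ge NB$. Over every sufficiently large finite field there is a linear scheme with files of $B$ symbols, caches of $\sum_\ell(n_\ell Z_\ell+F_\ell-Z_\ell)$ symbols and broadcasts of $\sum_\ell S_\ell$ symbols. For every set $A$ of $j$ files not containing $d_k$, its equivocation $H(W^A\mid C_k,X_\dd)$ is
\begin{equation}\label{eq:equiv}
\min\Big\{jB,\ \sum_\ell(F_\ell-Z_\ell)\min\{j,n_\ell-1\}\Big\}.
\end{equation}
\end{prop}
The next two subsections prove this. The file encoding is coset coding \cite{OW}, and the delivery in each layer is that of \cite{MR}.

\subsection{Coded Caching Procedure}
\subsubsection{File Encoding}
To each row of layer $\ell$ attach a polynomial of degree less than $n_\ell$. The \emph{state} $\omega$ is the list of all their coefficients. Fix distinct $a_1,\dots,a_N\in\F$. The \emph{share vector} $Y^n=(Y^n_{\ell,j})$ lists the values of all the polynomials at $a_n$. Let $\Omega_{k,d}$ be the space of states in which $Y^d=0$ and every row with a star in column $k$ has the zero polynomial.

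We choose public matrices $\mathbf Q_1,\dots,\mathbf Q_N$, each with $B$ rows, such that:
\begin{itemize}
\item[(i)] the map $\omega\mapsto(\mathbf Q_nY^n)_{n\in[N]}$ is onto $\F^{NB}$;
\item[(ii)] for all $k$, $d$ and $A\not\ni d$, the map $\omega\mapsto(\mathbf Q_nY^n)_{n\in A}$ has rank \eqref{eq:equiv} on $\Omega_{k,d}$, where $j=|A|$.
\end{itemize}
To see that they exist, note that on $\Omega_{k,d}$ any $i$ share vectors other than $Y^d$ have joint rank
\[
u(i)=\sum_\ell(F_\ell-Z_\ell)\min\{i,n_\ell-1\}.
\]
Apply Rado's theorem to $B$ copies of the set of coordinates of $Y^n$, for each $n\in A$. Since $u$ is concave and $u(0)=0$, some choice of matrices has rank
\[
\min_{0\le i\le j}\big((j-i)B+u(i)\big)=\min\{jB,u(j)\},
\]
and no choice has a larger rank. The same argument on the whole state space, with $u(i)=\sum_\ell F_\ell\min\{i,n_\ell\}$ and $A=[N]$, gives rank $NB$. So each of the finitely many conditions holds wherever a certain nonzero polynomial in the matrix entries does not vanish. The degrees of these polynomials are at most $NB$, so over a large field all the conditions hold at once.

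The server draws $\omega$ uniformly from the solutions of
\[
\mathbf Q_nY^n=W^n,\qquad n\in[N].
\]
By (i), $\omega$ is uniform on the state space. It is a linear function of the files and a uniform random vector.

\subsubsection{Placement Phase}
The server draws an independent uniform key $T_{\ell,s}\in\F$ for each integer $s$ of each layer $\ell$. User $k$ stores the polynomials of the rows with a star in column $k$, and the keys of the integers in column $k$. This takes $n_\ell Z_\ell+F_\ell-Z_\ell$ symbols in layer $\ell$.

\subsubsection{Delivery Phase}
For each layer $\ell$ and $s\in[S_\ell]$, the server sends
\[
X_{\dd,\ell,s}=T_{\ell,s}+\sum_{(j,k):\,p^{(\ell)}_{j,k}=s}Y^{d_k}_{\ell,j}.
\]

\subsection{Proof of Correctness and Secrecy}
Suppose $p^{(\ell)}_{j,k}=s$. By the PDA condition, user $k$ knows every term of $X_{\dd,\ell,s}$ except $Y^{d_k}_{\ell,j}$. It therefore obtains all of $Y^{d_k}$, and then $W^{d_k}=\mathbf Q_{d_k}Y^{d_k}$.

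Conversely, the messages whose integers occur in column $k$ are functions of $C_k$ and $Y^{d_k}$. The other messages and the cached keys are jointly uniform and independent of $\omega$. So, given $(C_k,X_\dd)$, the state is uniform on a coset of $\Omega_{k,d_k}$. Now (ii) gives \eqref{eq:equiv}, which proves Proposition~\ref{prop:layers}.

\subsection{Rate Calculation}\label{sec:rate}
We prove Theorem~\ref{thm:main}(a). Let $\mu$ be feasible. Split each $\delta_i$ between two adjacent corners of $\varphi_K$, to get $w_{i,t}\ge0$ with $\sum_tw_{i,t}=\delta_i$ and
\[
\sum_t\frac{t\,w_{i,t}}{K-t}=\delta_i\mu_i,\qquad\sum_t\frac{K\,w_{i,t}}{t+1}=\delta_i\varphi_K(\mu_i).
\]
For each $(i,t)$, take $\lceil w_{i,t}B/\binom{K-1}t\rceil$ layers with the MN PDA of parameter $t$ and rank $\min\{i+1,N\}$. Let $M_0=\sum_ii\delta_i\mu_i\le M$. Add $\lceil(M-M_0)B\rceil$ layers of rank $1$, each a single row of stars. By \eqref{eq:dec} and \eqref{eq:env},
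\begin{align*}
\frac1B\sum_\ell n_\ell F_\ell&\ge\sum_ii\delta_i(1+\mu_i)+M-M_0\\
&=e_M(N)+M\ge N .
\end{align*}
So Proposition~\ref{prop:layers} applies. For $j\le N-1$, \eqref{eq:dec} shows that \eqref{eq:equiv} is at least $e_M(j)B\ge\eps(j)B$. As $B\to\infty$, the rate tends to $\sum_i\delta_i\varphi_K(\mu_i)$. Up to $o(1)$, the memory is at most
\[
\sum_i\delta_i\big((i+1)\mu_i+1\big)+M-M_0=M+\sum_i\delta_i(1+\mu_i).
\]
The last sum is at most $K$, which completes the proof.

\begin{exmp}\label{ex:pda}
Given a $(K,F,Z,S)$ PDA, let $B=F$ and use the PDA as one layer of rank $N$. Add $Z$ layers of rank $r+1$, each with the MN PDA for $t=K-1$. This is a $(K,K,K-1,1)$ PDA in which each user lacks one row. Let $P_k$ be the vector of the $Z$ polynomials that user $k$ lacks in these layers.

The encoding can be made explicit. Let $\mathbf G$ be an $F\times Z$ Cauchy matrix, draw $P_1,\dots,P_K$ uniformly, and take the first-layer shares of file $n$ to be
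\[
W^n+\mathbf G\big(P_1(a_n)+\dots+P_K(a_n)\big).
\]
Condition (i) holds because the first layer has rank $N$. Consider any $r$ files $n\ne d$. On $\Omega_{k,d}$, their vectors $P_k(a_n)$ and their uncached first-layer shares range freely. These map bijectively to the $r$ files, because the $Z$ rows of $\mathbf G$ with a star in column $k$ form an invertible matrix. So the scheme is $r$-secretive. Counting symbols gives Corollary~\ref{cor:pda}.

For the $(6,4,2,4)$ PDA used in \cite{MR} and $r=1$, we get $(M,R)=(N/2+6,\,3/2)$, whereas \eqref{eq:MR} gives $(N+1,\,2)$.
\end{exmp}

\section{Lower Bounds}\label{sec:conv}
\subsection{Linear Schemes}\label{sec:lin}
We prove Theorem~\ref{thm:main}(b). In a PDA, an integer in a row with fewer than $s$ stars occurs at most $s$ times. Lemma~\ref{lem:key} below is a version of this fact for every linear scheme.

Fix a linear scheme with memory $M$ and rate $R$ that meets $\eps$. Regard $W^n$, $C_k$ and $X_\dd$ as linear maps on the space $\Omega$ of files and randomness. All entropies are ranks, so we may extend $\F$ to have at least $K$ elements. Put $U_k=\ker C_k$ and $\eps(N)=N-M$. For every nonempty $A\subseteq[N]$,
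\begin{equation}\label{eq:prof}
\dim W^A(U_k)=H(W^A\mid C_k)\ge\eps(|A|)B.
\end{equation}
For $A\neq[N]$ this follows from \eqref{eq:sec} with $d_k\notin A$, and for $A=[N]$ from the cache size.

For a demand $\dd$, define the interference space of user $k$ by
\[
I^\dd_k=X_\dd(U_k\cap\ker W^{d_k}).
\]
By \eqref{eq:corr}, $U_k\cap\ker X_\dd\subseteq\ker W^{d_k}$. Hence every $u\in U_k$ with $X_\dd u\in I_k^\dd$ has $W^{d_k}u=0$. For every subspace $E\subseteq U_k$, this gives
\begin{equation}\label{eq:decode}
\dim W^{d_k}(E)\le\dim\big((X_\dd E+I_k^\dd)/I_k^\dd\big).
\end{equation}
Also $\sum_{n\in A}\dim W^n(E)\ge\dim W^A(U_k)-\dim(U_k/E)$. Averaging over all $j$-subsets $A$ and using \eqref{eq:prof},
\begin{equation}\label{eq:avg}
\frac jN\sum_{n=1}^N\dim W^n(E)\ge\eps(j)B-\dim(U_k/E).
\end{equation}

Let $t_i$ be the degrees of the system $(\Omega;U_k)$, and let $\gamma_i^\dd$ be the degrees of $(X_\dd\Omega;I_k^\dd)$. With $\dd$ uniform on $[N]^K$, define for $s\in[K]$
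\[
u_s=\frac1{KB}\sum_{t_i\ge s}(K-t_i),\qquad y_s=\frac1{KB}\,\mathbb E\sum_{\gamma^\dd_i\le s}\gamma^\dd_i .
\]
We claim that
\begin{equation}\label{eq:budget}
\sum_{s=1}^{K-1}\alpha_su_s\le M,\qquad y_K+\sum_{s=1}^{K-1}\beta_sy_s\le R.
\end{equation}
By \eqref{eq:tel}, each $t_i$ contributes at most $t_i/(KB)$ to the first sum, and $\sum_it_i\le KMB$ by \eqref{eq:sumdeg}. Again by \eqref{eq:tel}, each nonzero $\gamma_i^\dd$ contributes $1/B$ to the second expression before averaging. There are at most $\dim X_\dd\Omega\le RB$ of them. This proves \eqref{eq:budget}.

\begin{lem}\label{lem:key}
For all $j\in[N]$ and $s\in[K-1]$,
\[
\eps(j)\le jy_K,\qquad\eps(j)\le u_s+K-1+jy_s .
\]
\end{lem}
\begin{IEEEproof}
By \eqref{eq:decode} and \eqref{eq:sumdeg}, $\sum_k\dim W^{d_k}(U_k)\le\sum_i\gamma_i^\dd$. Averaging over $\dd$ and using \eqref{eq:avg} gives the first inequality.

For the second, consider the $f\in\Omega[x]$ of degree at most $s-1$ such that
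\[
f(x_l)\in U_l\ \text{ for all }l,\qquad W^{d_l}f(x_l)=0\ \text{ for all }l\ne k.
\]
Let $E_k^\dd\subseteq U_k$ be the space of their values $f(x_k)$. The second group of conditions consists of $(K-1)B$ linear equations. So $E^\dd_k$ has codimension at most $(K-1)B$ in the space $E_k(s-1)$ of the system $(\Omega;U_k)$. By \eqref{eq:a},
\[
\sum_k\dim(U_k/E_k^\dd)\le KB(u_s+K-1).
\]
The space $E_k^\dd$ \emph{does not depend on $d_k$}. We may therefore fix the other demands and apply \eqref{eq:avg} to the average over $d_k$. Summing over $k$ gives
\begin{equation}\label{eq:low}
j\,\mathbb E\sum_k\dim W^{d_k}(E_k^\dd)\ge KB\big(\eps(j)-u_s-K+1\big).
\end{equation}

For $f$ as above, the polynomial $(x-x_k)X_\dd f(x)$ vanishes at $x_k$. At each $x_l$ with $l\neq k$, its value lies in $I_l^\dd$. Hence $X_\dd E_k^\dd$ lies in the space $D_k(s)$ of the system $(X_\dd\Omega;I_k^\dd)$. By \eqref{eq:decode} and \eqref{eq:b},
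\[
\sum_k\dim W^{d_k}(E_k^\dd)\le\sum_{\gamma^\dd_i\le s}\gamma_i^\dd .
\]
So the left side of \eqref{eq:low} is at most $jKBy_s$.
\end{IEEEproof}

Now let $M'=M+(K-1)^2$, and take $h_j$ and $\delta_i$ at $M'$. The right sides in Lemma~\ref{lem:key} are nonnegative, nondecreasing, affine functions of $j$ that satisfy \eqref{eq:env} for $M'$. They therefore dominate $e_{M'}$. In particular $y_K\ge h_1$. With $\nu(y)=|\{j:h_j>y\}|$, we also have
\begin{equation}\label{eq:leg}
\begin{split}
u_s+K-1&\ge\max_{0\le j\le N}\big(e_{M'}(j)-jy_s\big)\\
&=\sum_j(h_j-y_s)^+=\int_{y_s}^\infty\nu(y)\,dy.
\end{split}
\end{equation}
Let $\tau(y)=|\{s\in[K-1]:y_s\le y\}|$. The $y_s$ are nondecreasing, so $y_s\le y$ holds exactly when $s\le\tau(y)$. By \eqref{eq:tel}, \eqref{eq:budget}, \eqref{eq:leg} and $\sum_s\alpha_s=K-1$,
\begin{align*}
\int_0^{h_1}\frac{\nu(y)\tau(y)}{K-\tau(y)}\,dy&=\sum_{s=1}^{K-1}\alpha_s\int_{y_s}^\infty\nu(y)\,dy\le M',\\
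\int_0^{h_1}\frac{K}{\tau(y)+1}\,dy&=h_1+\sum_{s=1}^{K-1}\beta_s\min\{y_s,h_1\}\le R.
\end{align*}
On the interval $[h_{i+1},h_i)$, which has length $\delta_i$, we have $\nu=i$. Let $\mu_i$ be the mean of $\tau/(K-\tau)$ on this interval, and let $\mu_i=0$ if it is empty. The first line says that $\mu$ is feasible at $M'$. By the convexity of $\varphi_K$, the second gives $\sum_i\delta_i\varphi_K(\mu_i)\le R$. Hence $\Phi(M')\le R$, as required.

\subsection{Arbitrary Schemes}\label{sec:all}
We prove Theorem~\ref{thm:all}. The sliding pattern of demands is adapted from the proof of \cite[Thm.~4]{YMA}. The bound \eqref{eq:res} is used under perfect secrecy in \cite{FLK2}.

Divide all entropies by $B$. By $r$-secrecy, $H(W^N\mid C_k)=1$. Hence $R\ge1$, and
\begin{equation}\label{eq:res}
H(X_\dd\mid C_k,W^N)\le R-1\quad\text{if }d_k=N.
\end{equation}
From now on all entropies are conditioned on $W^N$. Choose disjoint $b$-subsets $A_1,\dots,A_p$ of $[N-1]$, with union $A$. Let $\theta$ be the maximum in \eqref{eq:all}. Applying \eqref{eq:sec} with $d_k=N$, and using the cache size, we get $H(W^A\mid C_k)\ge\theta$.

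For $i\in[n]$, let $\mathcal X_i$ be a list of $b$ broadcasts. In these, user $i+l$ requests the files of $A_l$ in turn, for each $l\in[p]$, and all other users request file $N$. Write $\mathcal X_{\ge i}=(\mathcal X_i,\dots,\mathcal X_n)$ and $W_{\le l}=W^{A_1\cup\dots\cup A_l}$. Put
\[
c(i,l)=H(C_{i+l}\mid\mathcal X_{\ge i},W_{\le l}),\qquad\Gamma_i=\sum_{l=0}^{p-1}c(i,l).
\]
For $i\in[n]$ and $l\in[p]$, user $i+l$ decodes $W^{A_l}$ from $\mathcal X_i$. Therefore
\begin{align*}
c(i+1,l-1)&\ge H(C_{i+l}\mid\mathcal X_{\ge i},W_{\le l-1})\\
&=H(W^{A_l}\mid\mathcal X_{\ge i},W_{\le l-1})+c(i,l).
\end{align*}
Summing over $l$,
\begin{align*}
\Gamma_{i+1}-\Gamma_i&\ge H(C_{i+p},W^A,\mathcal X_{\ge i})-H(C_i,\mathcal X_{\ge i})\\
&\ge H(C_{i+p})+\theta-H(C_i)\\
&\qquad-(n-i+1)b(R-1).
\end{align*}
The last step uses \eqref{eq:res}, since user $i$ requests file $N$ throughout $\mathcal X_{\ge i}$. Sum over $i\in[n]$, and use $\Gamma_1\ge0$ and $\Gamma_{n+1}\le\sum_{k=n+1}^{n+p}H(C_k)$. This leaves
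\[
n\theta-\tbinom{n+1}2b(R-1)\le\sum_{k=1}^pH(C_k)\le pM,
\]
which is \eqref{eq:all}.

For (a), take $p=1$, $n=K-1$ and $b\in\{r,N-1\}$ to get $M\ge M_1$. In the other direction, apply Proposition~\ref{prop:layers} with $B=1$ and a single $(K,K,K-1,1)$ layer of rank $\max\{r+1,\lceil N/K\rceil\}$. This scheme is $r$-secretive, has rate $1$, and has memory at most $M_1+K$.

For (b), fix $n$ and $p$, take $b=\lfloor r/p\rfloor$, and let $K,N\to\infty$. If $\rho>0$, then \eqref{eq:all} gives
\[
\liminf(R-1)\ge\frac{2p(n\rho-pm)}{n(n+1)\rho}.
\]
Letting $n\to\infty$ with $p/n\to\rho/(2m)$ gives the bound $\rho/(2m)$. If $m<1$, the same steps with $b=\lfloor(N-1)/p\rfloor$ and $p/n\to(1-m)/(2m)$ give $(1-m)^2/(2m)$. Thus
\[
2\liminf R\ge2+\max\{\rho,((1-m)^+)^2\}/m .
\]
If $m\ge1-\rho$, the limit of \eqref{eq:sqrt} is $1+\rho/m$, and (b) follows. Otherwise it follows from
\[
\Big(1-\frac m{1+\sqrt\rho}\Big)^2\le\Big(1-\frac m2\Big)^2\le m+(1-m)^2 .
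\]

\section{Performance Comparison}\label{sec:comp}
Table~\ref{tab} evaluates Corollary~\ref{cor:many}. Its first and last rows are the limiting rates of the schemes in \cite{MN} and in \cite{Rav,MR}.

\begin{table}[htbp]
\centering
\caption{Optimal linear rate as $K,N\to\infty$, $M/N\to m\in(0,1]$, $r/N\to\rho$}
\label{tab}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|c|}
\hline
Secrecy & Rate & $m=\frac12$ & $m=1$\\
\hline
None & $\frac1m-1$ & $1$ & $0$\\
$\rho=0$ & $\frac1m-1+m$ & $3/2$ & $1$\\
$\rho=1/4$ & $1+\frac1m\max\{\frac12,1-\frac{2m}3\}^2$ & $17/9$ & $5/4$\\
$\rho=1$ & $\frac1m+1$ & $3$ & $2$\\
\hline
\end{tabular}
\end{table}

In this limit, joint secrecy of all unrequested files costs two files of rate. Protecting $o(N)$ files at a time costs only $m$, the part of the requested file that a non-secretive user finds in its cache. By Corollary~\ref{cor:fixed}, the excess over $R_{MN}$ is $m$ for every fixed $K$ as well.

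Between these cases there is a threshold at $M=N-r$. Above it, the optimal linear rate is asymptotically that of the Meel--Rajan scheme with MN PDAs on a library of only $r$ files. Below it, our scheme combines layers of rank $N$ with layers of rank $r+1$. Stars cost less memory in the latter, so these layers use PDAs with more stars.

\section{Conclusion}
We determined the linear memory-rate tradeoff for every secrecy profile, up to a shift in memory that does not depend on the library size. Up to this shift, parallel MN PDAs with shares correlated across files are optimal. Two questions remain open. The first is to remove the shift, which matters when $N$ is not large compared with $K^2$. The second is whether nonlinear schemes can beat \eqref{eq:sqrt}; Theorem~\ref{thm:all} limits their gain to a factor of two.

\end{document}
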